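\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=5.8in,textheight=8.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\BM}{B_{\max}}
\newcommand{\Bz}{B_0}
\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pack}{\operatorname{pack}}

\title{\bfseries Approximation Schemes for Average Completion Time\\
under Battery Recharging Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A battery-powered device executes a batch of jobs and recharges between
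them. Acquiring $q>0$ units of energy takes $q$ time units plus a setup time
$h$. The amount is either chosen freely (\emph{partial recharging}) or must
fill the battery (\emph{complete recharging}). The best known approximation
factors for the average completion time were essentially two, for unit
weights under partial recharging with $h=0$, and three, for weighted jobs
with positive energy demands and an initially empty battery. We lower both
to $1+\eps$. In the first case we give a fully polynomial-time approximation
scheme that uses $O(n^5/\eps)$ arithmetic operations. We then give a
polynomial-time approximation scheme for the whole model: either policy,
any setup time, any initial energy, and arbitrary job weights. Both schemes
are deterministic. The whole model has no efficient approximation scheme
unless FPT${}={}$W[1], even with unit weights. Unless P${}={}$NP, partial
recharging with $h=0$ is also the only choice of a policy and a fixed setup
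time for which the unit-weight problem has a fully polynomial scheme.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A warehouse robot has three orders to deliver, and its battery holds six of
a possible ten units of charge. The charger restores one unit per minute.
Order $A$ takes one minute and six units, order $B$ takes four minutes and
one unit, and order $C$ takes two minutes and nine units. If the robot takes
the shortest order first, then the deliveries complete at minutes 1, 12,
and 17. If it sorts by driving time plus charging time, then they complete
at minutes 4, 6, and 17. The sequence $A,B,C$ follows neither rule and
completes them at minutes 1, 6, and 17. The first rule is appropriate while
the initial charge lasts and the second is appropriate afterward. The
difficulty is to decide which orders receive the initial charge.

Suppose now that docking at the charger takes twenty minutes. Order $A$ can
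still complete at minute 1, but if it needed one more unit of charge, then
it could not complete before minute 22. A small change in an energy demand
can thus cause a large change in a completion time, and an approximation
algorithm cannot simply round the demands.

We ask how closely the average completion time can be approximated in spite
of these two difficulties. We show that every factor above one is
attainable in polynomial time.

\subsection{The Scheduling-and-Charging Problem}

We use the model of Kumar, Nasiri, Paul, and Gopalakrishnan~\cite{kumar},
which we restate in \cref{sec:model}. There are $n$ jobs, and job $j$ has an
execution time $e_j$, an energy demand $b_j$, and a weight $w_j$. The
battery has capacity $\BM$ and initial energy $\Bz$, and each recharge
incurs a setup time $h$. The objective is $\sum_jw_jC_j$, where $C_j$ is the
completion time of job $j$; this is the weighted average up to a fixed
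factor. A polynomial-time approximation scheme (PTAS) achieves the factor
$1+\eps$ in polynomial time for each fixed $\eps>0$. It is \emph{efficient}
(an EPTAS) if the degree of the polynomial does not depend on $\eps$, and
\emph{fully polynomial} (an FPTAS) if the time is also polynomial in
$1/\eps$. \Cref{tab:summary} compares our results with the earlier ones.

\begin{table}[tbp]
\centering\small
\caption{Approximation of $\sum_jw_jC_j$. The last two rows hold for either
policy and arbitrary weights, with $h$ part of the input. ``No FPTAS''
assumes P${}\ne{}$NP, and ``no EPTAS'' assumes FPT${}\ne{}$W[1].}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Instances & Earlier factor & This paper & Lower bound\\
\midrule
Partial, $h=0$, $w_j=1$ & $2-2/(n+1)$ \cite{kumar} & FPTAS & NP-hard \cite{luo,kumar}\\
$\Bz=0$, all $b_j>0$ & $3$ \cite{kumar} & PTAS & no FPTAS \cite{kumar}\\
Unrestricted & none known to us & PTAS & no EPTAS (\cref{thm:no-eptas})\\
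\bottomrule
\end{tabular}
\end{table}

\subsection{Results without Setup Time}

For unit weights and partial recharging with $h=0$, Luo, Xu, Tong, and
Lin~\cite{luo} proved NP-hardness and gave a 2-approximation, in the
terminology of machine maintenance. Kumar et al.~\cite{kumar} prove these
results for batteries and refine the factor to $2-2/(n+1)$. They ask whether
a constant factor below two is possible and whether an FPTAS exists.

We answer both questions with an FPTAS (\cref{thm:fptas}). An optimal
schedule sorts its early jobs by $e_j$ and its late jobs by $e_j+b_j$, so a
dynamic program has no single order in which to scan the jobs. We show that
such a schedule can instead be built from both ends, and that only
polynomially many sets of unscheduled jobs then occur. This also gives an
exact pseudo-polynomial algorithm (\cref{thm:exact}).

\subsection{Results with Setup Time}

Our main result is a PTAS for $\sum_jw_jC_j$ under either policy, for any
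$h\ge0$ and any initial energy (\cref{thm:ptas}). It improves the factor
three of Kumar et al.~\cite{kumar} and removes both of their hypotheses,
that the battery starts empty and that every demand is positive. It also
covers complete recharging with $h=0$, for which they ask for a constant
factor.

We then show that the running time cannot have a better form. Under either
policy there is no EPTAS unless FPT${}={}$W[1], even for unit weights and
unit execution times, when $h$ and $\Bz$ are inputs (\cref{thm:no-eptas}).
The unit-weight problem is strongly NP-hard for every fixed $h\ge1$ under
partial recharging and for every fixed $h\ge0$ under complete recharging
(\cref{thm:fixed-h}). For unrelated $e_j$ and $b_j$, this settles the
question of hardness at a fixed setup time raised in~\cite{kumar}.

\subsection{Scope}

We do not treat makespan or deadline objectives. The FPTAS requires unit
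weights. The degree of the polynomial in the PTAS grows rapidly with
$1/\eps$, so that scheme determines the approximability of the problem but
does not replace the earlier $O(n\log n)$ algorithms in practice.

\section{System Model}
\label{sec:model}

We first define schedules, and then replace them by a combinatorial
description that serves both policies.

\subsection{Jobs, Battery, and Objective}

The job set is $\J=\{1,\dots,n\}$. All data are integers, with $e_j\ge0$,
$w_j\ge1$, $0\le b_j\le\BM$, $0\le\Bz\le\BM$, $\BM\ge1$, and $h\ge0$. The
jobs are available at time zero and run one at a time without preemption.
Job $j$ can start only if the battery holds at least $b_j$ units, and it
consumes them. Before any job, the device may acquire an integer amount
$q>0$ of energy in $h+q$ time units, provided that the capacity is not
exceeded. Under complete recharging, $q$ must fill the battery. We write
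$\OPT$ for the least value of $\sum_jw_jC_j$ under the policy in question.

For a job parameter $a$ and a set $X$, let $a(X)=\sum_{j\in X}a_j$. The
\emph{deficit} of $X$ is
\[
 \Delta(X)=\max\{0,\,b(X)-\Bz\}.
\]

\subsection{Plans}

A \emph{plan} for a set $X$ is a partition of $X$ into a sequence
$G_0,\dots,G_K$ of ordered, possibly empty \emph{groups}, with
$b(G_0)\le\Bz$ and $b(G_g)\le\BM$ for all $g$. We write $G_{\le g}$ and
$G_{<g}$ for unions of initial groups, and use the same notation for other
sequences of sets. Put $Q_0=0$ and, for $g\ge1$,
\[
 Q_g=\begin{cases}
  \Delta(G_{\le g}) & \text{under partial recharging},\\
  \BM-\Bz+b(G_{<g}) & \text{under complete recharging}.
 \end{cases}
\]
Let $E_j$ be the total execution time of $j$ and the jobs before it. The
\emph{completion time} of $j\in G_g$ in the plan is
\begin{equation}
 C_j=E_j+hg+Q_g,
 \label{eq:completion}
\end{equation}
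and the \emph{cost} of the plan is $\sum_{j\in X}w_jC_j$. Completion times
are nondecreasing along a plan, and deleting jobs from its groups increases
none of them.

\begin{lemma}[Plans and schedules]
\label{lem:plans}
The least cost of a plan for $\J$ is $\OPT$, and every plan for $\J$ yields
in linear time a schedule of no larger cost. Moreover, some optimal plan is
\emph{normal} in the following sense.
\begin{enumerate}[label=(\alph*)]
\item Under partial recharging, if $K\ge1$, then $G_1$ is nonempty and its
      first job $s$ satisfies $b(G_0)+b_s>\Bz$.
\item Under complete recharging, $b(G_g)+b(G_{g+1})>\BM$ for $1\le g<K$.
\end{enumerate}
\end{lemma}

The proof is a direct check (\cref{apx:plans}). To treat the two policies
together, we set
\[
 D=\begin{cases}
  h & \text{under partial recharging},\\
  h+\BM & \text{under complete recharging}.
 \end{cases}
\]
Since $b(G_0)\le\Bz\le\BM$ and $b(G_g)\le\BM$, every plan satisfies
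\begin{equation}
 \Delta(G_{\le g})\le Q_g\le\Delta(G_{\le g})+D
 \qquad(0\le g\le K).
 \label{eq:sandwich}
\end{equation}

\section{Partial Recharging without Setup Time}
\label{sec:fptas}

In this section recharging is partial, $h=0$, and all weights are one. Put
$p_j=e_j+b_j$. For a given job order, it is best to give each job its own
recharge~\cite{bock,kumar}, as (\ref{eq:completion}) shows. A prefix $P$ of
the order then completes at
\begin{equation}
 C(P)=e(P)+\Delta(P)=\max\{e(P),\,p(P)-\Bz\},
 \label{eq:prefix}
\end{equation}
and we must minimize the sum of $C(P)$ over the $n$ nonempty prefixes. The
capacity plays no further role. If $b(\J)\le\Bz$, then sorting by $e_j$ is
optimal. We therefore assume $b(\J)>\Bz$. Every order then has makespan
$M=p(\J)-\Bz$, and $0<M\le\OPT$.

\subsection{Structure of Optimal Schedules}

We fix two rankings of the jobs, one by nondecreasing $e_j$ and one by
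nondecreasing $p_j$, with ties broken arbitrarily. Parts (a) and (b) of the
next lemma are known~\cite{luo,kumar}. Part (c) links the two rankings.

\begin{lemma}[Optimal schedule structure]
\label{lem:structure}
Some optimal order consists of a set $X$, a job $s$, and a set $Y$, in this
sequence, such that
\begin{enumerate}[label=(\alph*)]
\item $b(X)\le\Bz<b(X)+b_s$;
\item $X$ follows the $e$-ranking and $Y$ follows the $p$-ranking;
\item for every nonempty $R\subseteq X\cup Y$, the first job of $R$ in the
      $e$-ranking lies in $X$, or the last job of $R$ in the $p$-ranking
      lies in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_j$ be the sum of the two ranks of $j$. Among the optimal orders,
choose one that maximizes $\sum_j\nu_j\cdot(\text{position of }j)$. Suppose
that $i$ precedes $j$ in both rankings but is scheduled after $j$. Exchanging
the two jobs increases neither $e(P)$ nor $p(P)$ for any prefix $P$. The
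order remains optimal by (\ref{eq:prefix}), and the maximized sum strictly
increases. Hence there is no such pair.

Let $X$ be the longest prefix with $b(X)\le\Bz$, let $s$ be the next job,
and let $Y$ be the rest. This gives (a). If (c) failed for $R$, then its
first job $i$ in the $e$-ranking would lie in $Y$ and its last job $j$ in
the $p$-ranking would lie in $X$. Thus $i\ne j$, and $i$ would precede $j$
in both rankings while being scheduled after it, which we have excluded.

Finally, prefixes inside $X$ complete at $e(P)$, and prefixes that contain
$s$ complete at $p(P)-\Bz$. Sorting $X$ and $Y$ as in (b) therefore
increases no term of the objective. It does not affect (a) or (c).
\end{proof}

\subsection{An Exact Dynamic Program}

We guess $s$ and build the order from both ends. Let $R$ be the set of
unplaced jobs other than $s$. Write $x$ for its first job in the $e$-ranking
and $y$ for its last job in the $p$-ranking. A step either appends $x$ to
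$X$ or prepends $y$ to $Y$. Besides $R$, we record only the number
$z=e(X)+p(Y)$ for the jobs placed so far. Define $\varphi_s(R,z)=\infty$ for
$z\ge M$ and otherwise
\begin{align*}
 \varphi_s(\emptyset,z)&=\begin{cases}
   M-z & \text{if } M-p_s\le z<M-e_s,\\
   \infty & \text{if not},\end{cases}\\
 \varphi_s(R,z)&=\min\bigl\{(|R|+1)e_x+\varphi_s(R\setminus\{x\},z+e_x),\;
   M-z+\varphi_s(R\setminus\{y\},z+p_y)\bigr\}.
\end{align*}

\begin{theorem}[Pseudo-polynomial algorithm]
\label{thm:exact}
Under partial recharging with $h=0$, unit weights, and $b(\J)>\Bz$, we have
$\OPT=\min_s\varphi_s(\J\setminus\{s\},0)$. An optimal order can be computed
with $O(n^3M)$ arithmetic operations.
\end{theorem}

\begin{proof}
A complete sequence of steps produces an order $(X,s,Y)$. Its final value
of $z$ satisfies $b(X)=p(X)-e(X)=M+\Bz-p_s-z$. The terminal condition is
therefore exactly condition (a) of \cref{lem:structure}.

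We claim that a sequence that meets this condition is charged the cost of
its order. View the term $(|R|+1)e_x$ as a charge of $e_x$ to each job of
$R\cup\{s\}$. A job of $X$ is then charged the execution times of itself and
its predecessors, and their sum is its completion time. When a job $y$ is
prepended to the current $Y$, it has been charged $e(X)$ for the current
$X$. It receives a further $M-z$, for a total of $M-p(Y)$, which is its
completion time. The same calculation applies to $s$ at the end.

Now take the order of \cref{lem:structure}. Suppose that we have placed an
initial segment of its $X$ and a final segment of its $Y$. By (b) and (c),
either $x$ is the next job of $X$ or $y$ is the preceding job of $Y$. Some
sequence of steps therefore produces this order. The value of $z$ never
decreases and ends below $M$, so the recurrence includes this sequence.

Every reachable $R$ consists of the jobs other than $s$ whose $e$-rank is
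above one threshold and whose $p$-rank is below another, because a step
moves one threshold to the rank of the deleted job. For fixed $s$ and a
fixed second threshold, one scan of the $e$-ranking computes $|R|$, $x$,
and $y$ for all values of the first. There are $n$ choices of $s$, $O(n^2)$
pairs of thresholds, and $M$ values of $z$, and each state takes constant
time.
\end{proof}

\subsection{A Fully Polynomial Scheme}

Without setup time, the completion times (\ref{eq:prefix}) vary
continuously with the data, so we can round the demands.

\begin{theorem}[FPTAS]
\label{thm:fptas}
Under partial recharging with $h=0$ and unit weights, for any
$\eps\in(0,1]$, a schedule of cost at most $(1+\eps)\OPT$ can be computed
with $O(n^5/\eps)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\delta=\eps M/(3n^2)$. Divide every $e_j$, every $b_j$, and $\Bz$ by
$\delta$, and round down. If the rounded instance needs no recharge, then
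sorting solves it. Otherwise its makespan is at most $M/\delta+1$, and
\cref{thm:exact} solves it with $O(n^5/\eps)$ operations. We use the
resulting order on the original instance.

Let $\widetilde C$ denote (\ref{eq:prefix}) for the rounded data. Every set
$P$ satisfies $C(P)-2n\delta\le\delta\widetilde C(P)\le C(P)+\delta$. We sum
the first inequality over the prefixes of the returned order and the second
over those of an optimal order. The returned cost is then at most
$\OPT+(2n^2+n)\delta\le\OPT+\eps M\le(1+\eps)\OPT$.
\end{proof}

\section{Both Policies with Setup Time}
\label{sec:ptas}

We now allow either policy, any $h\ge0$, and arbitrary weights.

\begin{theorem}[PTAS]
\label{thm:ptas}
For either recharging policy and every fixed $\eps>0$, a deterministic
polynomial-time algorithm returns, on every instance, a feasible schedule
with $\sum_jw_jC_j\le(1+\eps)\OPT$.
\end{theorem}

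We assume that $1/\eps$ is an integer of size at least ten, and we prove the
factor $1+O(\eps)$, where $O(\cdot)$ hides an absolute constant. Rescaling
$\eps$ then gives the theorem. We put $\eta=\eps/n$.

Our basic tool approximately reproduces any partition of the jobs into a
constant number of classes (\cref{sec:copies}). We apply it first to the
\emph{head} of an optimal plan, the early part in which one additional
recharge is significant (\cref{sec:head}). After the head, additional
recharges are cheap but the number of groups is unbounded. We divide that
part into levels by unfinished weight (\cref{sec:levels}), optimize windows
of constantly many levels independently, and join the solutions
(\cref{sec:windows,sec:algorithm}).

\subsection{Copies of a Partition}
\label{sec:copies}

Number the jobs so that $e_1/w_1\le\dots\le e_n/w_n$, and let
$\mu_{ij}=\min\{e_iw_j,e_jw_i\}$. Then $\mu_{ij}=e_iw_j$ for $i<j$. By
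Smith's rule~\cite{smith}, index order minimizes the cost of executing a set
$V$ without a battery. We denote this least cost by $\sigma(V)$. With
\[
 c_j=e_jw_j+\tfrac12\sum_{i\ne j}\mu_{ij},
 \qquad
 \mu(V)=\sum_{i\in V,\;j\notin V}\mu_{ij},
\]
counting pairs gives
\begin{equation}
 \sigma(V)=\sum_{i,j\in V,\;i\le j}e_iw_j=c(V)-\tfrac12\mu(V).
 \label{eq:smith}
\end{equation}
In particular, $\mu(V)\le2c(V)$ and $c(\J)=\sigma(\J)\le\OPT$.

\begin{definition}[Copy]
Let $Z_1,\dots,Z_r$ be a partition of $\J$ into possibly empty
\emph{classes}, and let $A$ be a designated union of classes. Given a second
partition $Z'_1,\dots,Z'_r$ of $\J$ and a union $X$ of classes $Z_i$, we
write $X'$ for the union of the corresponding sets $Z'_i$. The second
partition is a \emph{copy} of the first if the following conditions hold.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item For each class $Z$, $|Z'|=|Z|$, and every $j\in Z'$ satisfies
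      $\min Z\le j\le\max Z$ and $b_j\le\max_{i\in Z}b_i$.
\item For each class $Z$ and each $a\in\{e,b,w,c\}$,
      $|a(Z')-a(Z)|\le\eta\,a(Z)$.
\item $b(A')\le b(A)$.
\end{enumerate}
\end{definition}

Condition (C2) extends to unions of classes. By (C1), if an interval $I$ of
job indices is a union of classes, then $I'=I$. In particular, a copy
preserves every class that consists of one job. Condition (C3) lets us
respect one energy constraint without any error.

\begin{lemma}[Listing copies]
\label{lem:list}
For fixed $r$ and $\eps$, we can compute in polynomial time a list that
contains a copy of every partition into $r$ classes, for every choice
of~$A$.
\end{lemma}

The list comes from a dynamic program over rounded class totals that
minimizes the unrounded value of $b(A')$ (\cref{apx:list}).

Let $\beta(X)$ be the least number of groups of demand at most $\BM$ into
which $X$ can be divided. For fixed $\eps$, the bin-packing scheme of
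Fernandez de la Vega and Lueker~\cite{vega} divides $X$ into at most
$(1+\eps)\beta(X)+1$ such groups in polynomial time
(see~\cite[Chapter~9]{vazirani} for this form of the bound). We write
$\pack(X)$ for its output. Their linear grouping technique also gives the
following lemma (\cref{apx:pack}).

\begin{lemma}[Packing a copy]
\label{lem:pack}
Every set $X$ has a partition into at most $\eps^{-2}+1$ \emph{size cells}
with the following property. If each size cell is a union of classes, then
every copy satisfies $|\pack(X')|\le(1+5\eps)\beta(X)+3$.
\end{lemma}

For the analysis, we now fix a normal optimal plan $G_0,\dots,G_K$. The
symbols $C_j$ and $Q_g$ refer to this plan for the rest of the section.
Under partial recharging, let $\alpha=0$. Under complete recharging, let
$\alpha$ be the largest index with $Q_\alpha<\BM/2$. We will apply (C3) to
$G_\alpha$, because earlier groups have spare capacity and later groups
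complete late:
\begin{equation}
 b(G_g)\le\Bz/2\ \text{ for } g<\alpha,
 \qquad
 C_j\ge D/2\ \text{ for } j\in G_g,\ g>\alpha.
 \label{eq:anchor}
\end{equation}
Under partial recharging, the first statement is vacuous and the second
follows from $C_j\ge h$. Under complete recharging, $\alpha\ge1$ implies
$b(G_{<\alpha})<\Bz-\BM/2\le\Bz/2$, and $g>\alpha$ implies
$C_j\ge h+\BM/2$.

We call a partition into classes \emph{anchored} if its designated union is
$A=G_\alpha$ and, under partial recharging with $K\ge1$, the first job $s$
of $G_1$ forms a class by itself. The next lemma is needed because a deficit
can be much smaller than the demand from which it is computed.

\begin{lemma}[Deficit of a copy]
\label{lem:deficit}
Consider a copy of an anchored partition. Let $P$ be a prefix of the optimal
plan and $X\subseteq P$ a union of classes. Then
$\Delta(X')\le(1+\eta)\Delta(P)$ under partial recharging, and
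$\Delta(X')\le(1+\eta)\Delta(P)+D$ under complete recharging.
\end{lemma}

\begin{proof}
By (C2), $b(X')-\Bz\le(1+\eta)(b(P)-\Bz)+\eta\Bz$, which proves the second
bound. Now consider partial recharging. If $P\subseteq G_0$, then
$b(X')\le b(G_0')\le\Bz$ by (C3). Otherwise $P$ contains $G_0\cup\{s\}$. Let
$Y=X\setminus(G_0\cup\{s\})$. Normality gives
$b(Y)\le b(P)-b(G_0)-b_s\le\Delta(P)$. Therefore
\[
 b(X')\le b(G_0)+b_s+(1+\eta)b(Y)\le b(P)+\eta\Delta(P).\qedhere
\]
\end{proof}

\subsection{The Head}
\label{sec:head}

The \emph{head} is the prefix $H=\{j:C_j<D/\eps^2\}$. Let $\gamma$ be the
index of the group that contains its last job, with $\gamma=0$ if $H$ is
empty. We claim that
\[
 \gamma\le m:=2\eps^{-2}+2.
\]
We may assume that $H$ is nonempty, so that $D>0$ and
$h\gamma+Q_\gamma<D/\eps^2$. Under partial recharging this gives
$\gamma<\eps^{-2}$. Under complete recharging, normality gives
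$Q_\gamma\ge(\gamma-2)\BM/2$, so $(\gamma-2)D/2<D/\eps^2$.

The head groups after $G_\alpha$ may be full, and their copies could exceed
the capacity. We create room by deferring one job from each large group. Let
$N=m+\eps^{-3}$. For $\alpha<g\le\gamma$, list $G_g\cap H$ by nonincreasing
demand, and call its first $N$ jobs \emph{pinned} (all of them, if there are
at most $N$). If the list has more than $N$ jobs, then let $f_g$ be a job of
least weight in positions $m+1,\dots,N$. Thus $b_{f_g}\le\BM/m$ and
$w_{f_g}\le\eps^3w(G_g)$. By (\ref{eq:anchor}), the set $F$ of these at most
$m$ deferred jobs satisfies
\begin{equation}
 b(F)\le\BM,\qquad D\,w(F)\le2\eps^3\,\OPT.
 \label{eq:deferred}
\end{equation}
Put $H_g=(G_g\cap H)\setminus F$ for $0\le g\le\gamma$. We call
$H_0,\dots,H_\gamma,\J\setminus H$ the \emph{segments}. The optimal plan
executes them in this sequence.

We must also preserve the cost incurred inside each group, where completion
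times may span many orders of magnitude. Mark every pinned job. For each
nonempty segment $V$ and each $t=1,\dots,1/\eps$, also mark the least $j$
with $w(V\cap\{1,\dots,j\})\ge t\eps\,w(V)$. Divide $\{1,\dots,n\}$ into
\emph{intervals}: each marked job is an interval, and so is each maximal run
of unmarked jobs. An interval $I$ with more than one job contains no job of
$F$ and satisfies
\begin{equation}
 w(V\cap I)\le\eps\,w(V)\quad\text{for every segment }V.
 \label{eq:intervals}
\end{equation}
The \emph{head cells} are the intersections of the intervals with the
segments and with $F$. There are at most $mN+(m+2)/\eps$ marked jobs, so the
number of head cells is bounded in terms of $\eps$.

\begin{lemma}[Copying the head]
\label{lem:head}
Consider a copy of an anchored partition in which every head cell is a union
of classes. The groups $H'_0,\dots,H'_\gamma,F$, each in index order, form a
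plan for $H'$ whose cost is at most $\sum_{j\in H}w_jC_j+11\eps\,\OPT$.
\end{lemma}

\begin{proof}
\emph{Feasibility.}
Each pinned job is a class, so the copy preserves it. In particular $F'=F$,
and this group fits by (\ref{eq:deferred}). For $g<\alpha$, (C2) and
(\ref{eq:anchor}) give $b(H'_g)\le\Bz$. For $g=\alpha$, (C3) gives
$b(H'_g)\le b(G_\alpha)$. Let $g>\alpha$. If all jobs of $H_g$ are pinned,
then $H'_g=H_g$. Otherwise $f_g$ exists, and the unpinned jobs of $H_g$ have
total demand at most $nb_{f_g}$. Copying them adds at most
$\eta nb_{f_g}\le b_{f_g}$, so $b(H'_g)\le b(G_g)$.

\emph{Recharging.}
Let $Q'_g$ be the recharge totals of the new plan. We have
\begin{equation}
 Q'_g\le(1+\eta)Q_g\ \ (g\le\gamma),
 \qquad
 Q'_{\gamma+1}\le(1+\eta)(Q_\gamma+D-h).
 \label{eq:head-recharge}
\end{equation}
Under partial recharging, these bounds are \cref{lem:deficit} with
$(X,P)=(H_{\le g},G_{\le g})$ and $(X,P)=(H,G_{\le\gamma})$. Under complete
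recharging, they follow from (C2), from $\BM-\Bz\ge0$, and from the bound
$b(H)-\Bz\le Q_\gamma$ given by (\ref{eq:sandwich}).

\emph{Deferred jobs.}
If $F$ is nonempty, then $e(H)+h\gamma+Q_\gamma<D/\eps^2$. By (C2) and
(\ref{eq:head-recharge}), each job of $F$ completes by
$(1+\eta)(D/\eps^2+D)\le2D/\eps^2$. These jobs cost at most $4\eps\,\OPT$ by
(\ref{eq:deferred}).

\emph{Other jobs.}
The remaining cost is
\begin{equation}
 \sum_{g\le\gamma}\sigma(H'_g)
 +\sum_{g\le\gamma}w(H'_g)\bigl(e(H'_{<g})+hg+Q'_g\bigr).
 \label{eq:head-cost}
\end{equation}
Without the primes, this expression is at most $\sum_{j\in H}w_jC_j$. The
primes multiply the second sum by at most $(1+\eta)^2$, and so add at most
$3\eps\,\OPT$ to it. It remains to show that they add at most $4\eps\,\OPT$
to the first sum.

Split $\mu(V)=\mu_{\rm in}(V)+\mu_{\rm out}(V)$ according to whether the two
jobs of a pair lie in the same interval. Since $\mu_{ij}=e_iw_j$ for $i<j$,
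\[
 \mu_{\rm out}(V)=\sum_{I_1<I_2}
 \bigl(e(I_1\cap V)\,w(I_2\setminus V)+e(I_1\setminus V)\,w(I_2\cap V)\bigr),
\]
where the sum is over pairs of intervals in index order. Let $V=H_g$. The
sets $I\cap V$ and $I\setminus V$ are unions of classes. Because $I'=I$,
their copies are $I\cap V'$ and $I\setminus V'$. Hence
$\mu(V')\ge\mu_{\rm out}(V')\ge(1-2\eta)\mu_{\rm out}(V)$ by (C2), and
(\ref{eq:smith}) gives
\begin{equation}
 \sigma(V')\le(1+\eta)c(V)-\tfrac12(1-2\eta)\mu_{\rm out}(V)
 \le\sigma(V)+\tfrac12\mu_{\rm in}(V)+3\eta\,c(V).
 \label{eq:smith-copy}
\end{equation}
The terms $3\eta\,c(H_g)$ sum to at most $3\eps\,\OPT$. A pair counted in
$\sum_g\mu_{\rm in}(H_g)$ is counted at most twice. Its jobs share an
interval and lie in different segments, say $i\in V$ and $j\in W$ with $V$
before $W$. Using $\mu_{ij}\le e_iw_j$ and (\ref{eq:intervals}), we obtain
\[
 \tfrac12\sum_g\mu_{\rm in}(H_g)
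 \le\sum_{V\text{ before }W}\ \sum_{|I|>1}e(V\cap I)\,w(W\cap I)
 \le\eps\sum_{V\text{ before }W}e(V)\,w(W).
\]
The last sum is at most $\OPT$, because in the optimal plan every job of $W$
waits for every job of $V$. Summing (\ref{eq:smith-copy}) over $g$ completes
the proof.
\end{proof}

\subsection{Levels after the Head}
\label{sec:levels}

If $H=\J$, then let $u_0=0$. Otherwise let $u_0$ be the least integer power
of $1+\eps$ that is at least $w(\J\setminus H)$. Put $u_k=u_0(1+\eps)^{-k}$.
Let $X_0=H$, and for $k\ge1$ let $X_k$ be the shortest prefix of the optimal
plan with $w(\J\setminus X_k)\le u_k$. These prefixes are nested, are
nonempty for $k\ge1$, and eventually equal $\J$. \emph{Level} $k$ is the set
$Y_k=X_k\setminus X_{k-1}$. For $k\ge1$, let $t_k$ be the completion time of
the last job of $X_k$, and let $t_0=0$. The value
\[
 T_k=(1+5\eps)t_k+12kD
\]
allows a constant number of additional recharges for every level. The next
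lemma shows that this allowance is cheap, and that we can choose regularly
spaced levels at which even a delay proportional to $T_k$ is cheap. We put
$L=\eps^{-2}$.

\begin{lemma}[Cost of the levels]
\label{lem:levels}
We have $\sum_{k\ge1}w(Y_k)T_k\le\sum_{j\notin H}w_jC_j+O(\eps)\OPT$.
Moreover, some $d\in\{1,\dots,L\}$ satisfies
$\sum_{i\ge0}u_{d+iL}T_{d+iL}\le O(\eps)\OPT$.
\end{lemma}

\begin{proof}
Both sums vanish if $u_0=0$, so assume $u_0>0$. Every job outside $H$ has
$C_j\ge D/\eps^2$, so $Du_0\le2\eps^2\OPT$. At any time before $t_k$, the
unfinished weight exceeds $u_k$, by the minimality of $X_k$. The integral of
the unfinished weight over time is $\OPT$. Consequently,
\begin{equation}
 D\sum_{k\ge0}u_k\le4\eps\,\OPT,
 \qquad
 \sum_{k\ge1}u_k(t_k-t_{k-1})\le\OPT.
 \label{eq:level-sums}
\end{equation}
The last job of a nonempty $Y_k$ completes at $t_k$. The other jobs of $Y_k$
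complete no earlier than $t_{k-1}$ and have total weight at most
$u_{k-1}-u_k=\eps u_k$. Hence
$\sum_kw(Y_k)t_k\le\sum_{j\notin H}w_jC_j+\eps\,\OPT$. We also have
$\sum_kk\,w(Y_k)=\sum_{k\ge0}w(\J\setminus X_k)\le\sum_{k\ge0}u_k$. Together
with (\ref{eq:level-sums}), these bounds prove the first statement.

For the second, exchanging the order of summation and applying
(\ref{eq:level-sums}) gives
\[
 \sum_{k\ge1}u_kT_k=\frac{1+\eps}{\eps}\sum_{k\ge1}u_k(T_k-T_{k-1})
 \le\frac2\eps(1+53\eps)\,\OPT.
\]
One of the $L$ residue classes of $k$ contributes at most a fraction
$\eps^2$ of this sum.
\end{proof}

\subsection{Joining Independent Windows}
\label{sec:windows}

The definitions in this subsection depend only on the numbers $u_0$ and $d$,
which the algorithm will enumerate. Put $k_i=d+iL$ and $v_i=u_{k_i}$, so
that $v_{i+1}\le v_i/2$. Let $\rho\ge0$ be the least index with $2v_\rho<1$.
There are \emph{windows} $0,\dots,\rho$. Window $i$ stands for the
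$\lambda_i$ levels that end with level $k_i$, where $\lambda_0=d$ and
$\lambda_i=L$ for $i\ge1$.

\begin{definition}[Candidate and score]
A \emph{candidate} for window $i$ is a partition
$(V_0,\dots,V_{\lambda_i},R)$ of $\J$ with $w(R)\le2v_i$. If $i=0$, then it
also includes a plan for $V_0$. If $i\ge1$, then it must satisfy
$w(\J\setminus V_0)\le2v_{i-1}$.

The \emph{groups} of the candidate are those of its plan for $V_0$ if $i=0$,
or those of $\pack(V_0)$ if $i\ge1$, followed by those of
$\pack(V_1),\dots,\pack(V_{\lambda_i})$. Let $n_\ell$ be the number of
groups used for $V_0,\dots,V_\ell$, and let
\[
 \tau_\ell=e(V_{\le\ell})+\Delta(V_{\le\ell})+hn_\ell+D.
\]
The \emph{score} of the candidate is
\begin{equation}
 \Psi+\sum_{\ell=1}^{\lambda_i}w(V_\ell)\tau_\ell+6v_i\tau_{\lambda_i},
 \label{eq:score}
\end{equation}
where $\Psi$ is the cost of the plan for $V_0$ if $i=0$, and
$\Psi=6v_{i-1}\tau_0$ if $i\ge1$.
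\end{definition}

Candidates for different windows may disagree about which jobs come early.
We cannot execute every job that some candidate places early, since each
candidate counts on the same initial energy. Instead, we postpone a job
whenever a later window postpones it. The postponed weight is small because
the $v_i$ decrease geometrically.

\begin{lemma}[Joining candidates]
\label{lem:join}
Given one candidate for each window, we can construct in polynomial time a
plan for $\J$ whose cost is at most the sum of their scores.
\end{lemma}

\begin{proof}
A superscript $i$ denotes the candidate for window $i$. Define
$S_{-1}=\emptyset$ and
\[
 S_i=(\J\setminus R^i)\cap\bigcap_{l=i+1}^{\rho}V_0^l .
\]
Then $S_{i-1}\subseteq V_0^i$ and $S_{i-1}\subseteq S_i$. Since
$w(R^\rho)<1$, we have $S_\rho=\J$. Furthermore,
\begin{equation}
 w(\J\setminus S_i)\le2v_i+\sum_{l>i}2v_{l-1}\le6v_i .
 \label{eq:unfinished}
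\end{equation}
The plan has phases $0,\dots,\rho$. Phase $i$ lists the groups of candidate
$i$ in order, each intersected with $S_i\setminus S_{i-1}$. Every job
appears once. The very first group has demand at most $\Bz$ and all others
have demand at most $\BM$, so this is a plan.

The jobs of $V_0^0$ in phase $0$ complete no later than in the plan that
candidate $0$ includes. They cost at most $\Psi^0$. Consider any other job,
in phase $i$ and in $V_\ell^i$. Because $S_{i-1}\subseteq V_0^i$, all jobs
up to the end of its group lie in $V^i_{\le\ell}$. The index of its group is
at most $n_\ell^i+\sum_{l<i}n^l_{\lambda_l}$. By (\ref{eq:completion}) and
(\ref{eq:sandwich}), its completion time is at most
\[
 \tau_\ell^i+\sum_{l<i}\tau^l_{\lambda_l}.
\]
We sum this bound with weights. For $\ell\ge1$, the first term applies to
weight at most $w(V_\ell^i)$. For $\ell=0$ and $i\ge1$, it applies to weight
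at most $6v_{i-1}$, by (\ref{eq:unfinished}). The delay $\tau^l_{\lambda_l}$
applies only to jobs outside $S_l$, whose weight is at most $6v_l$. These
are the terms of (\ref{eq:score}).
\end{proof}

\subsection{The Approximation Scheme}
\label{sec:algorithm}

\Cref{alg:ptas} selects a candidate of least score for each window
separately. We specify the constant $r$ in the proof.

\begin{algorithm}[tbp]
\caption{Approximation scheme for $\sum_jw_jC_j$ under either policy}
\label{alg:ptas}
\begin{algorithmic}[1]
\State Compute the list of \cref{lem:list} for $r$ classes
\For{each $u_0\in\{0\}\cup\{(1+\eps)^t:0\le t\le\lceil\log_{1+\eps}w(\J)\rceil\}$ and $d\in\{1,\dots,L\}$}
  \For{each window $i=0,\dots,\rho$}
    \State For each listed partition, assign its classes to $V_0,\dots,V_{\lambda_i},R$ in all ways
    \State If $i=0$, also assign the classes of $V_0$ to at most $m+2$ groups in all ways
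    \State Put each group in index order; keep a valid candidate of least score
  \EndFor
  \State If every window has a candidate, join the candidates by \cref{lem:join}
\EndFor
\State \Return the schedule of the cheapest plan found
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of \cref{thm:ptas}]
For fixed $\eps$, there are polynomially many values of $u_0$, windows, and
listed partitions, and constantly many assignments of classes. The running
time is therefore polynomial.

Consider the iteration with the value $u_0$ of \cref{sec:levels} and the
value $d$ of \cref{lem:levels}. Fix a window $i$, and let
$\kappa=k_i-\lambda_i$. Thus $\kappa=0$ if $i=0$, and $\kappa=k_{i-1}$
otherwise. The optimal plan defines the partition
\[
 U_0=X_\kappa,\qquad
 U_\ell=Y_{\kappa+\ell}\ \ (1\le\ell\le\lambda_i),\qquad
 R=\J\setminus X_{k_i}.
\]
Refine it by the size cells of each $U_\ell$, by $G_\alpha$, by $\{s\}$
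where applicable, and, if $i=0$, by the head cells. We obtain an anchored
partition whose number of classes is bounded in terms of $\eps$ alone. Let
$r$ be this bound, and pad with empty classes. The list contains a copy of
the partition.

Set $V_\ell=U'_\ell$. By (C2), $w(R')\le2v_i$, and
$w(\J\setminus V_0)\le2v_{i-1}$ if $i\ge1$. If $i=0$, then $V_0=H'$, and we
use the plan of \cref{lem:head}, which has $\gamma+2\le m+2$ groups. Hence
$(V_0,\dots,V_{\lambda_i},R')$ is a candidate that the algorithm examines.
We claim that
\begin{equation}
 \tau_\ell\le T_k\qquad\text{whenever }k=\kappa+\ell\ge1.
 \label{eq:tau}
\end{equation}

Let $g_\ell$ be the index of the optimal group that contains the last job of
$X_{\kappa+\ell}$, with $g_0=\gamma$ if $i=0$. The optimal groups show that
$\beta(U_0)\le g_0+1$ and $\beta(U_\ell)\le g_\ell-g_{\ell-1}+1$ for
$\ell\ge1$. We apply \cref{lem:pack} to these sets; when $i=0$, the $g_0+2$
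groups used for $V_0$ obey the same bound. This gives
\[
 n_\ell\le(1+5\eps)(g_\ell+\ell+1)+3(\ell+1)\le(1+5\eps)g_\ell+5(\ell+1).
\]
By (\ref{eq:completion}) and (\ref{eq:sandwich}),
$t_k\ge e(X_k)+hg_\ell+\Delta(X_k)$. Since $V_{\le\ell}=X_k'$ and $h\le D$,
condition (C2) and \cref{lem:deficit} yield
\[
 \tau_\ell\le(1+\eta)\bigl(e(X_k)+\Delta(X_k)\bigr)+hn_\ell+2D
 \le(1+5\eps)t_k+(5\ell+7)D.
\]
As $\ell\le k$ and $k\ge1$, this proves (\ref{eq:tau}).

By \cref{lem:head} and (\ref{eq:tau}), the scores of these candidates sum to
at most
\[
 \sum_{j\in H}w_jC_j+11\eps\,\OPT
 +(1+\eta)\sum_{k\ge1}w(Y_k)T_k+12\sum_{i\ge0}v_iT_{k_i}.
\]
This is at most $(1+O(\eps))\OPT$ by \cref{lem:levels}. The candidates that
the algorithm keeps have no larger scores, so \cref{lem:join,lem:plans} give
a feasible schedule within the same bound.
\end{proof}

\section{Hardness}
\label{sec:hardness}

We now show that neither scheme extends to the next stronger statement: the
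PTAS cannot be made efficient, and the FPTAS cannot cover another policy or
setup time. All weights in this section are one. By \cref{lem:plans}, we may
argue with plans.

\subsection{Setup Time as an Input}

In Sized Subset Sum, we are given positive integers $a_1,\dots,a_n$, a
target $T$, and a parameter $k$, and we ask whether exactly $k$ of the
integers sum to $T$. This problem is W[1]-hard~\cite{downey}. Kulik and
Shachnai~\cite{kulik} used it to exclude an EPTAS for two-dimensional
knapsack, with one constraint for each side of the equation. Here the
initial energy and the capacity supply the two sides.

\begin{theorem}[No efficient scheme]
\label{thm:no-eptas}
Unless \textup{FPT${}={}$W[1]}, minimizing $\sum_jC_j$ has no EPTAS under
either policy when $h$ and $\Bz$ are inputs, even if all execution times are
one.
\end{theorem}

\begin{proof}
Let $A=\sum_ia_i$ and $\Lambda=A+1$. We may assume $1\le k<n$ and
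$1\le T\le A$. Create $n$ \emph{items} with demands $\Lambda+a_i$ and one
\emph{blocker} with demand $\Bz+1$, where
\[
 \Bz=(n-k)\Lambda+A-T,\qquad \BM=\Bz+1+k\Lambda+T.
\]
All execution times are one. Let $h=2(n+1)(e(\J)+b(\J)+\BM)$. If a plan has
$\Gamma=\sum_gg\,|G_g|$, then its cost lies between $h\Gamma$ and
$h(\Gamma+\frac12)$.

The group $G_0$ can contain neither the blocker nor $n-k+1$ items, so
$\Gamma\ge k+1$. Equality holds exactly when $G_1$ consists of the blocker
and a set $Y$ of $k$ items, and $G_0$ contains the other items. The
constraint on $G_0$ then reads $a(Y)\ge T$, and the constraint on $G_1$
reads $a(Y)\le T$. Hence $\OPT\le(k+\frac32)h$ for a YES instance and
$\OPT\ge(k+2)h$ for a NO instance. An EPTAS with $\eps=1/(2k+4)$ would
distinguish these cases in fixed-parameter time.
\end{proof}

\subsection{Fixed Setup Time}

The next two reductions adapt the group-counting arguments of Kumar et
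al.~\cite{kumar} so that $h$ need not grow with the input.

\begin{theorem}[Hardness for every fixed setup time]
\label{thm:fixed-h}
Minimizing $\sum_jC_j$ with $\Bz=0$ is strongly NP-hard under complete
recharging for every fixed $h\ge0$, and under partial recharging for every
fixed $h\ge1$.
\end{theorem}

\begin{proof}
We reduce from the strongly NP-hard problem 3-Partition~\cite{garey}: given
$n=3m$ integers $a_i\in(A/4,A/2)$ with sum $mA$, decide whether they can be
divided into triples of sum $A$.

\emph{Complete recharging.}
Let $\Omega=n(n+hm+mA)$ and $\Lambda=\Omega+1$. Set $e_i=1$,
$b_i=\Lambda+a_i$, and $\BM=3\Lambda+A$. The group $G_0$ is empty, and every
group has at most three jobs. The cost of a plan is $n\BM+\Lambda\Pi$ plus a
nonnegative remainder, where
\[
 \Pi=\sum_{f<g}|G_f||G_g|=\tfrac12\Bigl(n^2-\sum_g|G_g|^2\Bigr)
 \ge\tfrac12n(n-3).
\]
Both sides are integers, and equality holds exactly when every nonempty
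group is a triple. A triple fits exactly when its values $a_i$ sum to at
most $A$, so equality is attainable only for a YES instance. In that case
the plan with $m$ triples has remainder at most $\Omega$. The answer is
therefore YES if and only if $\OPT\le n\BM+\Lambda n(n-3)/2+\Omega$.

\emph{Partial recharging.}
Set $\BM=A$, and create $n$ items with $e_i=0$ and $b_i=a_i$. Let
$M=m(A+h)$, $N=nM+1$, and $\Lambda=(n+N)M+1$. Add $N$ \emph{fillers} with
execution time $\Lambda$ and demand zero. We use the threshold
$\Lambda N(N+1)/2+(n+N)M$. For a YES instance, the $m$ triples, with the
fillers appended to the last one, meet this threshold.

Consider a plan for a NO instance. If a filler precedes an item, then
execution times alone contribute at least $\Lambda N(N+1)/2+\Lambda$.
Otherwise the items occupy at least $m+1$ groups after $G_0$, so every
filler has $hg+Q_g\ge M+1$. The cost is then at least
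$\Lambda N(N+1)/2+NM+N$. Both values exceed the threshold.

All numbers in the two constructions are polynomial in $m$ and $A$.
\end{proof}

On these instances the objective is a polynomially bounded integer, so an
FPTAS would solve them exactly. Combining this observation with
\cref{thm:fptas} gives a classification.

\begin{corollary}[Existence of an FPTAS]
Assume \textup{P${}\ne{}$NP}. For a fixed policy and a fixed integer
$h\ge0$, minimizing $\sum_jC_j$ has an FPTAS if and only if recharging is
partial and $h=0$.
\end{corollary}

\section{Related Work}
\label{sec:related}

We discuss earlier results for this model and for related packing problems,
and then the sources of the techniques that we use.

\subsection{Recharging and Machine Maintenance}

Kumar et al.~\cite{kumar} classify four objectives under both policies, with
and without setup time. Their paper is the source of our model and of the
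questions that we answer. For $h=0$, the model coincides with the
job-dependent machine deterioration of Bock, Briskorn, and
Horbach~\cite{bock}, in which a maintenance level takes the place of the
battery level. Bock et al.\ proved that the sum of completion times is
NP-hard under full maintenance and solved structured cases under partial
maintenance. Luo et al.~\cite{luo} proved hardness of the general partial
case and obtained the factor two. We know of no earlier approximation scheme
for this objective in either formulation.

\subsection{Packing}

In minimum weighted sum bin packing, an item costs its weight times the
index of its bin. Epstein and Levin~\cite{epstein} gave a PTAS for that
problem. It is the limit of ours when $\Bz=0$, all demands are positive, and
$h$ dominates every other duration. \Cref{thm:ptas} must in addition account
for execution times, for recharge durations that depend on the amount, and
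for jobs that complete on the initial energy long before the first setup
ends.

\subsection{Approximation Techniques}

Megow and Verschae~\cite{megow} obtained a PTAS for a machine of varying
speed by discretizing unfinished weight instead of time, and our levels
follow their approach. Sitters~\cite{sitters} reduced latency problems to
subproblems with constantly many time scales. Our windows are an analogue
along the weight axis, and the choice of $d$ is the shifting technique of
Hochbaum and Maass~\cite{hochbaum}. Sitters's subproblems can each start
afresh. Ours share the initial energy, which is why \cref{lem:join}
intersects their prefixes. The rounded dynamic programs in \cref{thm:fptas}
and \cref{lem:list} follow Ibarra and Kim~\cite{ibarra}, and removing a
cheap item among the largest ones is a standard way to create room in a
knapsack.

\section{Conclusions}
\label{sec:conclusions}

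The weighted average completion time of a battery-powered device can be
approximated within $1+\eps$ under both recharging policies, whatever the
setup time and the initial energy. In this generality, the degree of the
running time must depend on $\eps$ unless FPT${}={}$W[1]. For unit weights
under partial recharging without setup time, the dependence on $1/\eps$ can
be linear.

\subsection*{Open Problems}

\emph{Weights without setup time.}
The exchange in \cref{lem:structure} uses equal weights. We do not know
whether partial recharging with $h=0$ has an FPTAS for arbitrary weights.

\emph{Efficient schemes in restricted cases.}
The proof of \cref{thm:no-eptas} needs both initial energy and a large setup
time. An EPTAS may exist when $\Bz=0$ or when $h=0$.

\begin{thebibliography}{99}
\small
\bibitem{kumar} R.~Kumar, N.~Nasiri, J.~Paul, and S.~Gopalakrishnan, ``Job
scheduling with battery recharging constraints,'' arXiv:2610.02447, 2026.

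\bibitem{luo} W.~Luo, Y.~Xu, W.~Tong, and G.~Lin, ``Single machine
scheduling with job-dependent machine deterioration,'' in \emph{Proc.\
ISAAC}, 2016; arXiv:1606.04157.

\bibitem{bock} S.~Bock, D.~Briskorn, and A.~Horbach, ``Scheduling flexible
maintenance activities subject to job-dependent machine deterioration,''
\emph{Journal of Scheduling}, vol.~15, 2012.

\bibitem{smith} W.~E. Smith, ``Various optimizers for single-stage
production,'' \emph{Naval Research Logistics Quarterly}, vol.~3, 1956.

\bibitem{vega} W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can
be solved within $1+\eps$ in linear time,'' \emph{Combinatorica}, vol.~1,
1981.

\bibitem{vazirani} V.~V. Vazirani, \emph{Approximation Algorithms}.
Springer, 2001.

\bibitem{downey} R.~G. Downey and M.~R. Fellows, ``Fixed-parameter
tractability and completeness II: On completeness for W[1],''
\emph{Theoretical Computer Science}, vol.~141, 1995.

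\bibitem{kulik} A.~Kulik and H.~Shachnai, ``There is no EPTAS for
two-dimensional knapsack,'' \emph{Information Processing Letters}, vol.~110,
2010.

\bibitem{garey} M.~R. Garey and D.~S. Johnson, \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{epstein} L.~Epstein and A.~Levin, ``Minimum weighted sum bin
packing,'' in \emph{Proc.\ WAOA 2007}. Springer, 2008.

\bibitem{megow} N.~Megow and J.~Verschae, ``Dual techniques for scheduling
on a machine with varying speed,'' in \emph{Proc.\ ICALP}, 2013;
arXiv:1211.6216.

\bibitem{sitters} R.~Sitters, ``Polynomial time approximation schemes for
the traveling repairman and other minimum latency problems,'' in
\emph{Proc.\ SODA}, 2014; arXiv:1307.4289.

\bibitem{hochbaum} D.~S. Hochbaum and W.~Maass, ``Approximation schemes for
covering and packing problems in image processing and VLSI,'' \emph{Journal
of the ACM}, vol.~32, 1985.

\bibitem{ibarra} O.~H. Ibarra and C.~E. Kim, ``Fast approximation algorithms
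for the knapsack and sum of subset problems,'' \emph{Journal of the ACM},
vol.~22, 1975.
\end{thebibliography}

\appendix
\section{Proofs}

This appendix proves the three auxiliary lemmas that we stated without proof
above.

\subsection{Proof of Lemma~\ref{lem:plans} (Plans and Schedules)}
\label{apx:plans}

\begin{proof}
Cutting a feasible schedule at its recharges gives a plan. By conservation
of energy, the first $g$ recharges acquire at least $Q_g$ under partial
recharging and exactly $Q_g$ under complete recharging. The plan therefore
costs no more than the schedule.

Conversely, given a plan, acquire $Q_g-Q_{g-1}$ before $G_g$ for each
$g\ge1$. The battery then holds $\Bz+Q_g-b(G_{<g})\ge b(G_g)$. Under
complete recharging, this level is $\BM$. Under partial recharging, it is
$b(G_g)\le\BM$ whenever the amount is positive. We omit zero amounts, merge
recharges with no job between them, and omit recharges after the last job.
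The result is a feasible schedule in which no job completes later than
(\ref{eq:completion}) states.

Now choose an optimal plan with least $K$ and, subject to that, largest
$|G_0|$. Deleting an empty group $G_g$ with $g\ge1$ increases no completion
time, so these groups are nonempty. Under partial recharging, if
$b(G_0)+b_s\le\Bz$, then moving $s$ to the end of $G_0$ changes no $Q_g$ and
increases no completion time. Under complete recharging, if
$b(G_g)+b(G_{g+1})\le\BM$ for some $g\ge1$, then concatenating these groups
increases no completion time. Either change contradicts the choice of the
plan.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list} (Listing Copies)}
\label{apx:list}

\begin{proof}
We enumerate which classes are empty and which form $A$. For each nonempty
class $Z$, we also enumerate $\min Z$, $\max Z$, and the four maxima
$M_{Z,a}=\max_{j\in Z}a_j$ for $a\in\{e,b,w,c\}$. There are at most
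$2^r(n^6+1)^r$ choices. Job $j$ is \emph{admissible} for a nonempty class
$Z$ if $\min Z\le j\le\max Z$ and $a_j\le M_{Z,a}$ for all four parameters.
Its rounded $a$-value in that class is $\lfloor na_j/(\eta M_{Z,a})\rfloor$,
or zero if $M_{Z,a}=0$. No job is admissible for an empty class.

For each choice, we assign the jobs one at a time to classes for which they
are admissible. A state records, for each class, its number of jobs and its
four rounded totals. Each total is an integer between $0$ and $n^2/\eta$, so
the number of states is polynomial. For each state, we retain an assignment
that puts the least total demand into the classes that form $A$. Two
assignments with the same state have the same extensions, so this rule finds
the minimum for every final state. We list the retained assignments of all
final states.

Given a partition and $A$, consider the matching choice and the final state
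of that partition. The assignment retained for this state satisfies (C1) by
admissibility and (C3) by minimality. Two admissible sets with the same
rounded $a$-total have true totals that differ by at most
$\eta M_{Z,a}\le\eta\,a(Z)$, which gives (C2).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack} (Packing a Copy)}
\label{apx:pack}

\begin{proof}
Write $\beta=\beta(X)$. The jobs of $X$ with $b_j\le\eps\BM$ form the
\emph{small} cell. Let $t$ be the number of other jobs, so that
$\eps t\le\beta$. Sort them by nonincreasing demand and cut the list into
\emph{large} cells of $q=\lceil\eps^2t\rceil\le\eps\beta+1$ jobs, of which
the last may be shorter. There are at most $\eps^{-2}$ large cells.

By (C1), the copy of any large cell after the first has at most $q$ jobs,
and none of them has a larger demand than any job of the preceding cell.
These copies can take the places of the preceding cells in an optimal
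packing of $X$. The copy of the first cell needs at most $q$ further groups.
So far we have used at most $(1+\eps)\beta+1$ groups.

The copy of the small cell contains only demands of at most $\eps\BM$. We
insert its jobs one at a time and open a new group only when a job fits
nowhere. If this happens, then every group except the last has demand above
$(1-\eps)\BM$. Since $b(X')\le(1+\eps)\beta\BM$, there are then at most
$\frac{1+\eps}{1-\eps}\beta+1$ groups. In both cases
$\beta(X')\le(1+3\eps)\beta+1$, and therefore
\[
 |\pack(X')|\le(1+\eps)\bigl((1+3\eps)\beta+1\bigr)+1\le(1+5\eps)\beta+3.
 \qedhere
\]
\end{proof}

\end{document}
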